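# Minimax Rates for Sparse Batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax error of batch policy optimization in sparse linear Markov decision processes. Suppose that $s$ of $d$ features are relevant, the effective horizon is $H=1/(1-\gamma)$, and the data are $N$ transitions in episodes of length $L$, with restricted eigenvalue $C$. For $N$ above an explicit threshold, the minimax error is, up to absolute constants,
$$
H^2 s\sqrt{\frac{\log(ed/s)}{CN}}\cdot\min\Big\{1,\sqrt{\frac{1/H+1/L}{C}}\Big\}.
$$
This improves both the upper bound $H^{7/2}s/(C\sqrt N)$ and the lower bound $H^{3/2}\sqrt{s/(CN)}$ of Hao, Duan, Lattimore, Szepesvári and Wang. For off-policy evaluation with $d\ge s^3$, the minimax error is the same expression without the last factor. Long episodes can therefore make optimization strictly easier than evaluation. We also give polynomial-time algorithms. For optimization, a Lasso iteration attains the rate in high dimension when $C\ge 1/H+1/L$, so its $1/C$ dependence is statistically unavoidable there. A linear program covers the remaining cases when the full covariance is well conditioned.

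## 1 Introduction

In batch reinforcement learning (RL), a learner must evaluate or optimize a policy from logged trajectories. With linear function approximation, the amount of data needed grows with the number of features. Hao et al. (2021) showed that this growth is only logarithmic if the transitions depend on a small unknown set of features and the data covariance has a positive restricted eigenvalue.

Their upper and lower bounds for policy optimization differ by a factor $H^2\sqrt{s/C}$, and they attribute the factor $\sqrt{s/C}$ to the Lasso. We close this gap. Neither bound is tight, and the answer involves the episode length, which appears in neither rate.

### 1.1 Contributions

The table compares the error bounds, with logarithms omitted.

| Task | Upper bound, Hao et al. | Lower bound, Hao et al. | This paper, upper and lower |
|---|---|---|---|
| Optimization | $\dfrac{H^{7/2}s}{C\sqrt N}$ | $\dfrac{H^{3/2}\sqrt s}{\sqrt{CN}}$ | $\dfrac{H^2s}{\sqrt{CN}}\min\Big\{1,\sqrt{\dfrac{1/H+1/L}{C}}\Big\}$ |
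| Evaluation, $d\ge s^3$ | $\dfrac{H^{5/2}s}{C\sqrt N}$ | at most $\dfrac{H^2\sqrt s}{\sqrt{CN}}$ | $\dfrac{H^2s}{\sqrt{CN}}$ |

First, we prove the upper bounds in the model of Hao et al. (Theorems 1(a) and 3(a)). The algorithm reuses all the data at each iteration and returns a stationary deterministic policy.

Second, we prove lower bounds that match up to constants, including the logarithm (Theorems 2 and 4). The error is linear in $s$. For optimization, its dependence on $C$ changes from $C^{-1/2}$ to $C^{-1}$ at $C\asymp 1/H+1/L$.

Third, we analyze two polynomial-time variants (parts (b) and (c) of Theorems 1 and 3). When the covariance is at least $CI$, they attain the optimal rates between them, from a number of samples logarithmic in $d$.

### 1.2 Related work

**Batch RL and the horizon.** Duan, Jia and Wang (2020) treat off-policy evaluation (OPE) with linear features and no sparsity. For i.i.d. transitions and general function classes, Xie and Jiang (2020) obtain errors of order $H^2/\sqrt N$. One would expect our upper bound for $L=1$ to follow from their approach, up to logarithms. Xi and Xie (2026) prove that $H^2$ is necessary for i.i.d. data under concentrability, and that the last iterate of fitted Q-iteration loses a further factor $H$. These results do not determine the joint dependence on $s$, $C$ and $L$.

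We use several known ideas:

- Our variance bound is a total-variance argument, as in Azar et al. (2013) and Zhang, Ji and Du (2021).
- Covering the value functions follows Jin et al. (2020), and centering the noise at $v^*$ follows Xiong et al. (2023).
- Our output rule combines the use of all iterates (Scherrer and Lesner, 2012), monotonicity (Sidford et al., 2018), and acting greedily for a maximum of Q-functions (Barreto et al., 2017).

**Sparse learning in RL.** The closest work is Hao et al. (2021). Tran et al. (2026) study corruption and single-policy coverage in the finite-horizon model. Their bound for clean data under uniform coverage scales as $H^3s/C$ over the square root of the number of trajectories. Zhao et al. (2026) consider sparse additive Q-functions, and Golowich et al. (2024) consider online exploration.

**Sparse linear regression.** We adapt the best-subset analysis of Raskutti et al. (2011) and the two-part noise bound for the Lasso of Bellec et al. (2018). With homoskedastic noise, the Lasso depends suboptimally on the smallest eigenvalue (Pathak and Ma, 2024). Our $1/C$ lower bound comes from heteroskedasticity.

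Our linear program is the penalized $\ell_1$ recovery of Juditsky and Nemirovski (2011). Its weights follow the ideas of debiasing (Javanmard and Montanari, 2014) and online decorrelation (Deshpande et al., 2018), and are computed by exponentiated gradient (Kivinen and Warmuth, 1997). The OPE lower bound uses the sparse-mixture method for linear functionals (Collier et al., 2017).

## 2 Preliminaries

**Notation.** We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$; no logarithms are hidden. For a positive semidefinite $A$, let $\|\beta\|_A^2=\beta^\top A\beta$. The standard basis vectors are $\mathbf e_j$. For a confidence level $\delta\in(0,1)$, put
$$
\sigma^2=H+\frac{H^2}{L},\qquad \bar\gamma=\frac{1+\gamma}{2},\qquad \ell=\log\frac{ed}{s\delta},\qquad \iota=\log\frac{ed\log(4H)}{\delta}.
$$
We have $\ell\le\iota$, and $\iota\le4\ell$ when $d\ge\max\{s^2,\log(4H)\}$.

### 2.1 Problem definition

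Let $(\mathcal X,\mathcal A,P,r,\gamma)$ be a finite discounted MDP with known rewards in $[0,1]$ and unknown $P$. Write $Pf(x,a)=\sum_{x'}P(x'|x,a)f(x')$. Target and output policies are stationary and may be randomized. The value function of $\pi$ is $v^\pi$, and the optimal value function is $v^*$.

From data $\mathcal D=\{(x_n,a_n,x_n')\}_{n=1}^N$, *evaluation* asks for an estimate of $v^\pi$ for a given $\pi$. *Optimization* asks for a policy $\hat\pi$ with $v^*-v^{\hat\pi}$ small.

### 2.2 Sparse linear Markov decision processes

We work in the setting of Hao et al. (2021). Write $\phi_n=\phi(x_n,a_n)$.

**Assumption 1 (sparsity).** The known feature map $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$ satisfies $\|\phi(x,a)\|_\infty\le1$. For an unknown set $\mathcal K\subseteq[d]$ with $|\mathcal K|\le s$ and unknown functions $\psi_k$,
$$P(x'|x,a)=\sum_{k\in\mathcal K}\phi_k(x,a)\psi_k(x').$$

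**Assumption 2 (data).** The data consist of $K$ independent episodes of $L$ consecutive transitions, so $N=KL$. The behavior policies are unknown and may depend on the history of the episode. Let $\hat\Sigma_k$ be the average of $\phi_n\phi_n^\top$ over episode $k$. Then $\mathbb E\hat\Sigma_k=\Sigma$ for every $k$.

**Assumption 3 (restricted eigenvalue).** For some $C>0$,
$$
C_{\min}(\Sigma,s):=\min_{|S|\le s}\ \min_{\beta\ne0:\ \|\beta_{S^c}\|_1\le3\|\beta_S\|_1}\frac{\beta^\top\Sigma\beta}{\|\beta_S\|_2^2}\ \ge\ C .
$$

Necessarily $C\le1$, and $\Sigma\succeq CI$ implies Assumption 3. Taking $S$ to index the $s$ largest entries of $\beta$ gives
$$
\|\beta\|_2^2\le\frac2C\|\beta\|_\Sigma^2,\qquad \|\beta\|_1\le2\sqrt{\frac sC}\,\|\beta\|_\Sigma\qquad\text{for all $2s$-sparse }\beta. \tag{1}
$$

## 3 Sparse Off-Policy Evaluation Without Sample Splitting

### 3.1 Fitted Q-evaluation

Let $Q_w=r+\gamma\phi^\top w$ and $V_w(x)=\sum_a\pi(a|x)Q_w(x,a)$. Set $\sigma_\circ=H$.

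> **Algorithm 1.** Start from $w_0=0$. For $t=1,\dots,T=\lceil H\log N\rceil$:
> 1. Form the targets $y_n=V_{w_{t-1}}(x_n')$ for all $n\in[N]$.
> 2. Compute $\tilde w_t$ by one of the regressions (a), (b), (c) below.
> 3. Obtain $w_t$ by keeping the $s$ entries of $\tilde w_t$ of largest magnitude.
>
> Output $\hat v=V_{w_T}$.

### 3.2 The regression step

**(a) Best subset.** Minimize $\sum_n(y_n-\phi_n^\top w)^2$ over $s$-sparse $w$.

**(b) Lasso with a decreasing penalty.** For a large absolute constant $c_1$, minimize
$$
\frac1{2N}\sum_n(y_n-\phi_n^\top w)^2+\lambda_t\|w\|_1,\qquad \lambda_t=c_1(\sigma_\circ+H\bar\gamma^{t-1})\sqrt{\iota/N}.
$$

**(c) Weighted linear program.** Minimize
$$
\|w\|_1+2s\Big\|\frac1N\sum_n z_n(y_n-\phi_n^\top w)\Big\|_\infty .
$$
The weights $z_n\in\mathbb R^d$ are computed once. Let $R=12s/C$. For each $j\in[d]$ separately, start from $G_1=0\in\mathbb R^d$, and for $k=1,\dots,K$ set
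$$
\vartheta_{k,i}=-\frac{R\sinh(G_{k,i}/(2R))}{\sum_{l=1}^d\cosh(G_{k,l}/(2R))},\qquad G_{k+1}=G_k+\hat\Sigma_k\vartheta_k-\mathbf e_j. \tag{2}
$$
Put $z_{n,j}=\phi_n^\top\vartheta_k$ for the transitions $n$ of episode $k$.

Version (a) searches over supports. Versions (b) and (c) solve $T$ convex quadratic or linear programs, and run in time polynomial in $N,d,H$ and $|\mathcal A|$. All three take $s$ as input, and (c) also takes $C$.

## 4 Performance Bounds for Evaluation

### 4.1 Finite-sample error bounds

Let $c_0$ be a large absolute constant. Each version has its own condition:
$$
\begin{aligned}
&\text{(a)}\quad N\ge c_0(H^2+L)s^2\iota/C;\\
&\text{(b)}\quad N\ge c_0(H^2+L)s^2\iota/C^2;\\
&\text{(c)}\quad N\ge c_0(sH^2+L)s^2\iota/C\quad\text{and}\quad\Sigma\succeq CI.
\end{aligned}\tag{3}
$$

**Theorem 1 (evaluation error).** Suppose Assumptions 1–3 hold. Each version of Algorithm 1, under its condition in (3), satisfies with probability at least $1-\delta$
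$$
\|\hat v-v^\pi\|_\infty\lesssim
\begin{cases}
H^2s\sqrt{\ell/(CN)}&\text{for (a)},\\
H^2s\,C^{-1}\sqrt{\iota/N}&\text{for (b)},\\
H^2s\sqrt{\iota/(CN)}&\text{for (c)}.
\end{cases}
$$

The same bounds hold for the value under any initial distribution.

Up to logarithms, the Lasso bounds of Hao et al. assume $N\gtrsim LHs^2/C$, and they exceed the trivial bound $H$ unless $N\gtrsim H^3s^2/C^2$. Condition (3a) therefore holds, up to logarithms, whenever those bounds are informative.

### 4.2 Minimax lower bound

In both lower bounds, the learner may know the features, the rewards, the behavior policy and $\Sigma$.

**Theorem 2 (lower bound for evaluation).** Let $3\le s\le d$, $\gamma\ge1/2$, $0<C\le1/32$ and $K,L\ge1$. There are a target policy $\pi$ and a family of two-state instances satisfying Assumptions 1–3, with $\Sigma\succeq CI$, such that the following holds at a fixed state $\bar x$. For every estimator $\hat v$, on some instance of the family, with probability at least $1/6$,
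$$
|\hat v-v^\pi(\bar x)|\gtrsim\min\Big\{H,\ H^2s\sqrt{\frac{\log(1+d/s^2)}{CN}}\Big\}.
$$

For $d\ge s^3$ and constant $\delta$, this matches Theorem 1(a).

**Remark 1.** Under a minimal signal strength assumption, the post-selection estimator of Hao et al. has error of order $H^2\sqrt{s/N}$ on well-conditioned data. Theorem 2 shows that this assumption cannot be dropped.

## 5 Sparse Batch Policy Optimization

For optimization, redefine $V_w(x)=\max_aQ_w(x,a)$ and $\sigma_\circ=\sigma$.

> **Algorithm 2.** Compute $w_0,\dots,w_T$ as in Algorithm 1, with these definitions. Output a deterministic policy $\hat\pi$ that is greedy for
> $$\bar Q(x,a)=\max_{0\le t\le T}\big\{Q_{w_t}(x,a)-H\bar\gamma^t\big\}.$$

**Theorem 3 (error of the learned policy).** Suppose Assumptions 1–3 hold. Each version of Algorithm 2, under its condition in (3), satisfies with probability at least $1-\delta$
$$
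\|v^*-v^{\hat\pi}\|_\infty\lesssim
\begin{cases}
Hs\min\{H/\sqrt C,\ \sigma/C\}\sqrt{\ell/N}&\text{for (a)},\\
Hs\,(\sigma/C)\sqrt{\iota/N}&\text{for (b)},\\
Hs\,(H/\sqrt C)\sqrt{\iota/N}&\text{for (c)}.
\end{cases}
$$

**Theorem 4 (lower bound for optimization).** Let $3\le s\le d$, $\gamma\ge1/2$, $0<C\le1/32$ and $K,L\ge1$. There is a family of two-state instances satisfying Assumptions 1–3, with $\Sigma\succeq CI$, such that the following holds at a fixed state $\bar x$. For every learner $\hat\pi$, on some instance of the family, with probability at least $1/6$,
$$
v^*(\bar x)-v^{\hat\pi}(\bar x)\gtrsim\min\Big\{H,\ Hs\min\Big\{\frac H{\sqrt C},\frac\sigma C\Big\}\sqrt{\frac{\log(ed/s)}N}\Big\}.
$$

For these parameters, under (3a) and for constant $\delta$, Theorems 3(a) and 4 give the rate in the abstract for every $d\ge s$.

When $d\ge\max\{s^2,\log(4H)\}$, the polynomial-time versions also attain the rate, under their conditions in (3). Version (b) does so if $C\ge1/H+1/L$, and version (c) does so otherwise.

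**Remark 2 (the two regimes).** Under any action, $v^*$ increases by at most $1$ in expectation. This forces its average conditional variance along an episode to be $O(\sigma^2)$. A fraction of order $C$ of the transitions can supply all the coverage, and the same transitions can carry all the variance. Each of them then has variance of order $\min\{H^2,\sigma^2/C\}$, which explains the minimum in the rate. A general $v^\pi$ obeys no such constraint, so long episodes do not help evaluation.

## 6 Conclusion

Above the threshold (3a), the minimax error of sparse batch policy optimization is now known up to constants in $s,d,C,H,L$ and $N$. The same is true of evaluation when $d\ge s^3$. We have not determined the rates below that threshold, or the exact evaluation rate for smaller $d$. We also leave open whether a polynomial-time method can attain the $C^{-1/2}$ rate under a restricted eigenvalue alone.

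# Appendix

Appendix A proves the auxiliary lemmas, Appendix B the upper bounds, and Appendix C the lower bounds.

## A Auxiliary results

We treat both tasks together. Let $v^\circ=v^\pi$ for evaluation and $v^\circ=v^*$ for optimization.

For $f:\mathcal X\to\mathbb R$, define $w(f)_k=\sum_{x'}\psi_k(x')f(x')$ for $k\in\mathcal K$, and $w(f)_k=0$ otherwise. Then $Pf=\phi^\top w(f)$. Put
$$
w^\circ=w(v^\circ),\qquad \|w\|_\phi=\max_{x,a}|\phi(x,a)^\top w|\le\|w\|_1,\qquad D(w)=\|w-w^\circ\|_\phi .
$$
The Bellman equation gives $V_{w^\circ}=v^\circ$. Also $\|V_w-V_{w'}\|_\infty\le\gamma\|w-w'\|_\phi$.

Order the transitions episode by episode, and let $\mathcal F_n$ contain everything up to and including $(x_n,a_n)$. Define
$$
\eta_n(f)=f(x_n')-Pf(x_n,a_n),\qquad \zeta(f)=\frac1N\sum_n\phi_n\eta_n(f),\qquad \hat\Sigma=\frac1K\sum_k\hat\Sigma_k .
$$
Both $\eta_n$ and $\zeta$ are linear in $f$, and $\mathbb E[\eta_n(f)|\mathcal F_n]=0$ for fixed $f$.

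Every condition in (3) implies $K\ge c_0s^2\iota/C$, which we assume throughout this appendix.

### A.1 Error propagation

Let $\bar w_t=w(V_{w_{t-1}})$, $\epsilon_t=\|w_t-\bar w_t\|_1$ and $D_t=D(w_t)$.

**Lemma 1.** Let $N^{-1/2}\le\epsilon\le1$. Suppose that for every $t\in[T]$,
$$
D_{t-1}\le H\epsilon+H\bar\gamma^{t-1}\quad\Longrightarrow\quad\epsilon_t\le\epsilon+\tfrac12\bar\gamma^{t-1}. \tag{4}
$$
Then $\|V_{w_T}-v^\circ\|_\infty\le2H\epsilon$. For Algorithm 2, also $\|v^*-v^{\hat\pi}\|_\infty\le4H\epsilon$.

*Proof.* We have $D_0\le H$ and
$$D_t\le\epsilon_t+\|P(V_{w_{t-1}}-v^\circ)\|_\infty\le\epsilon_t+\gamma D_{t-1}.$$
Since $1+\gamma H=H$ and $\frac12+\gamma H=H\bar\gamma$, induction gives $D_t\le H\epsilon+H\bar\gamma^t$ and the conclusion of (4) for all $t$. As $\bar\gamma^T\le N^{-1/2}\le\epsilon$, the first claim follows.

Let $\bar V=\max_a\bar Q(\cdot,a)$, so that $V_{w_t}\le\bar V+H\bar\gamma^t$. For $t\ge1$,
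$$
Q_{w_t}-H\bar\gamma^t\le r+\gamma P\bar V+\gamma H\bar\gamma^{t-1}+\epsilon_t-H\bar\gamma^t\le r+\gamma P\bar V+\epsilon .
$$
The final bound also holds for $t=0$, because $Q_{w_0}=r$ and $\bar V\ge-H$. Hence $\bar Q\le r+\gamma P\bar V+\epsilon$.

Evaluating this at $(x,\hat\pi(x))$ and iterating gives $\bar V\le v^{\hat\pi}+H\epsilon$. On the other hand, $\bar V\ge V_{w_T}-H\bar\gamma^T\ge v^*-3H\epsilon$. ∎

### A.2 Uniform noise bounds

Call $w$ *admissible* if it is $s$-sparse and $D(w)\le2H$. The premise of (4) makes $w_{t-1}$ admissible.

**Lemma 2.** Let $g_n$ be bounded and $\mathcal F_n$-measurable, and put $Z(f)=\frac1N\sum_ng_n\eta_n(f)$. Fix $B>0$ and $u\ge1$. Outside an event of probability at most $e^{-u}$, the inequality $\sum_ng_n^2\le NB^2$ implies, for all admissible $w$,
$$
|Z(v^\circ)|\lesssim BH\sqrt{\frac uN},\qquad |Z(V_w-v^\circ)|\lesssim B\big(D(w)+s^{-1/2}\big)\sqrt{\frac{s\iota+u}N}.
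$$

*Proof.* Fix $f$. By Hoeffding's lemma, $\exp\big(\lambda NZ(f)-\frac12\lambda^2\|f\|_\infty^2\sum_ng_n^2\big)$ has mean at most $1$ for every real $\lambda$. Therefore
$$
\mathbb P\Big(|Z(f)|>B\|f\|_\infty\sqrt{2t/N},\ \ \sum_ng_n^2\le NB^2\Big)\le2e^{-t}. \tag{5}
$$
Taking $t=u+\log4$ proves the first bound, with failure probability $e^{-u}/2$.

Next fix a support of size $s$ and a radius $\rho$. Let $\mathcal W$ be the set of vectors on this support with $D(w)\le\rho$. It has diameter at most $2\rho$ in a seminormed space of dimension $s$. For $i\ge1$ it therefore has a $2^{-i}\rho$-net, in $\|\cdot\|_\phi$, of size at most $(1+2^{i+2})^s\le2^{4is}$.

Let $p_i(w)$ be a nearest point of this net, and let $p_0(w)=w^\circ$. Then
$$V_w-v^\circ=\sum_{i\ge1}\big(V_{p_i(w)}-V_{p_{i-1}(w)}\big).$$
The $i$th summand has sup norm at most $3\cdot2^{-i}\rho$ and ranges over at most $2^{8is}$ functions. Apply (5) to each of them with $t=t_0+8is$. The total failure probability is at most $e^{-t_0}$, and summing over $i$ gives
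$$\sup_{w\in\mathcal W}|Z(V_w-v^\circ)|\lesssim B\rho\sqrt{(t_0+s)/N}.$$

Take a union bound over the at most $d^s$ supports and the radii $\rho=2^j/\sqrt s$, for $0\le j\le\lceil\log_2(2H\sqrt s)\rceil$. Some $t_0\lesssim u+s\iota$ makes the failure probability at most $e^{-u}/2$. Every admissible $w$ is covered by a radius $\rho\le2D(w)+s^{-1/2}$. ∎

**Lemma 3.** With probability at least $1-2\delta/5$, for all $2s$-sparse $\beta$ and all admissible $w$,
$$
\tfrac12\|\beta\|_\Sigma^2\le\|\beta\|_{\hat\Sigma}^2\le2\|\beta\|_\Sigma^2, \tag{6}
$$
$$
|\beta^\top\zeta(v^\circ)|\lesssim H\sqrt{\frac{s\ell}N}\,\|\beta\|_\Sigma,\qquad
|\beta^\top\zeta(V_w-v^\circ)|\lesssim\big(D(w)+s^{-1/2}\big)\sqrt{\frac{s\iota}N}\,\|\beta\|_\Sigma. \tag{7}
$$

*Proof.* We use the following case of the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Consider $K$ independent positive semidefinite $p\times p$ matrices with mean $I$ and norm at most $M$. Their average has all its eigenvalues in $[1/2,2]$, except with probability at most $2pe^{-K/(8M)}$.

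For $|S|=\min\{2s,d\}$, apply this to $\Sigma_{SS}^{-1/2}(\hat\Sigma_k)_{SS}\Sigma_{SS}^{-1/2}$. By (1), we may take $M=4s/C$. There are at most $(ed/s)^{2s}$ such sets, so (6) fails with probability at most $\delta/5$.

On each such support, take a $\frac12$-net of the unit sphere of $\|\cdot\|_\Sigma$ with at most $5^{2s}$ points. For each net point $\beta$, apply Lemma 2 with
$$g_n=\phi_n^\top\beta,\qquad B^2=2,\qquad u=2s\log(5ed/s)+\log(5/\delta)\lesssim s\ell.$$
The condition on $\sum_ng_n^2$ follows from (6). The supremum of a linear functional over the sphere is at most twice its largest absolute value on the net. This gives (7). ∎

### A.3 The variance of the optimal value function

**Lemma 4.** With probability at least $1-\delta/5$,
$$
\|\zeta(v^*)\|_\infty\lesssim\sigma\sqrt{\iota/N},\qquad \max_{|S|\le2s}\|\zeta(v^*)_S\|_2\lesssim\sigma\sqrt{s\ell/N}.
$$

*Proof.* Let $X_n$ be martingale differences with $|\lambda X_n|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
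$$
\mathbb E\exp\Big(\lambda\sum_nX_n-\lambda^2\sum_n\mathbb E[X_n^2|\mathcal F_n]\Big)\le1. \tag{8}
$$

**Step 1: total variance.** Let $\Gamma_n=\mathbb E[\eta_n(v^*)^2|\mathcal F_n]$, $\Gamma=\sum_n\Gamma_n$ and $W=H-v^*\in[0,H]$. For every action $a$,
$$v^*(x)\ge\gamma Pv^*(x,a)\ge Pv^*(x,a)-1.$$
Thus $W(x)-PW(x,a)\le1$, and so $W(x)^2-(PW(x,a))^2\le2H$. It follows that
$$
\Gamma_n=P(W^2)(x_n,a_n)-(PW(x_n,a_n))^2\le-\eta_n(W^2)+W(x_n')^2-W(x_n)^2+2H .
$$
The middle terms telescope within each episode, which gives
$$\Gamma\le-\sum_n\eta_n(W^2)+KH^2+2NH.$$

We have $|\eta_n(W^2)|\le H^2$. Its conditional variance is at most $4H^2\Gamma_n$, because squaring is $2H$-Lipschitz on $[0,H]$. By (8) with $\lambda=1/(8H^2)$, with probability at least $1-\delta/10$,
$$-\sum_n\eta_n(W^2)\le\Gamma/2+8H^2\log(10/\delta).$$
As $K\ge\iota$, we obtain $\Gamma\lesssim KH^2+NH=N\sigma^2$.

**Step 2: ordered coordinates.** Write $\zeta=\zeta(v^*)$. For $u\in\{\ell,\iota\}$ take $\lambda=\sqrt{u/(N\sigma^2)}$. This is at most $1/H$, because $N\sigma^2\ge KH^2$. Apply (8) to $\pm\phi_{n,j}\eta_n(v^*)$ and use Markov's inequality. With probability at least $1-\delta/20$,
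$$\sum_{j=1}^d\exp(\lambda N|\zeta_j|-\lambda^2\Gamma)\le40d/\delta.$$
The $i$th largest magnitude among the coordinates of $\zeta$ then satisfies
$$|\zeta|_{(i)}\lesssim\frac{\sigma}{\sqrt{uN}}\Big(u+\log\frac{40d}{i\delta}\Big).$$
The choice $u=\iota$, $i=1$ gives the first claim.

For $u=\ell$ and $i\le2s$, we get $|\zeta|_{(i)}\lesssim\sigma\sqrt{\ell/N}\,(1+\log(2s/i))$. The second claim follows from
$$\sum_{i\le2s}\big(1+\log(2s/i)\big)^2\le2s\int_0^1(1-\log x)^2dx=10s.\qquad∎$$

### A.4 The weights of the linear program

**Lemma 5.** The weights $z_n$ are $\mathcal F_n$-measurable. If $\Sigma\succeq CI$, then with probability at least $1-\delta/5$, for all $j$,
$$
\Big\|\frac1N\sum_nz_{n,j}\phi_n-\mathbf e_j\Big\|_\infty\le\frac1{4s},\qquad \frac1N\sum_nz_{n,j}^2\le\frac{12}C .
$$

*Proof.* The vector $\vartheta_k$ in (2) depends only on earlier episodes, which gives measurability. Fix $j$ and let $q_k=\vartheta_k^\top\hat\Sigma_k\vartheta_k$. The two quantities in the lemma are $\|G_{K+1}\|_\infty/K$ and $\sum_kq_k/K$.

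Define $\Phi(G)=2R^2\log\sum_l2\cosh(G_l/(2R))$. Then
$$\Phi(0)=2R^2\log(2d),\qquad\Phi(G)\ge R\|G\|_\infty,\qquad\nabla\Phi(G_k)=-\vartheta_k.$$
Smoothness of log-sum-exp gives $\Phi(G+g)\le\Phi(G)+\nabla\Phi(G)^\top g+\frac14\|g\|_\infty^2$. By Cauchy–Schwarz, $\|\hat\Sigma_k\vartheta_k-\mathbf e_j\|_\infty^2\le2q_k+2$. Summing over $k$,
$$
R\|G_{K+1}\|_\infty+\frac12\sum_kq_k\le2R^2\log(2d)+\sum_k\vartheta_{k,j}+\frac K2. \tag{9}
$$

Since $\|\vartheta_k\|_1\le R$, we have $q_k\in[0,R^2]$. Given the earlier episodes, the mean of $q_k$ is $\bar q_k=\vartheta_k^\top\Sigma\vartheta_k\ge C\vartheta_{k,j}^2$. The inequality $e^{-x}\le1-x/2$ on $[0,1]$ shows that $\mathbb E\exp\big(\sum_k(\bar q_k/2-q_k)/R^2\big)\le1$. Hence, with probability at least $1-\delta/(5d)$,
$$\sum_k\bar q_k\le2\sum_kq_k+4R^2\iota.$$

Substitute this and $\vartheta_{k,j}\le\bar q_k/8+2/C$ into (9). For $K\ge720s^2\iota/C$, the result is
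$$
R\|G_{K+1}\|_\infty+\frac14\sum_kq_k\le\frac52R^2\iota+\frac{5K}{2C}\le\frac{3K}C .
$$
Both bounds follow from $R=12s/C$ and a union bound over $j$. ∎

## B Proofs of Theorems 1 and 3: upper bounds

By Lemma 1, it suffices to verify (4) with a suitable $\epsilon$. The events used below do not depend on $t$. For each version, their total failure probability is at most $\delta$.

Fix $t$ and assume the premise of (4). Write $V=V_{w_{t-1}}$ and $\Delta=\tilde w_t-\bar w_t$, so that $y_n=\phi_n^\top\bar w_t+\eta_n(V)$. Since $w_t$ is a best $s$-sparse approximation of $\tilde w_t$ in $\ell_1$, and $\bar w_t$ is supported on $\mathcal K$,
$$
\epsilon_t\le2\|\Delta\|_1,\qquad \|\bar w_t\|_1-\|\tilde w_t\|_1\le\|\Delta_{\mathcal K}\|_1-\|\Delta_{\mathcal K^c}\|_1. \tag{10}
$$
A sufficient condition for the conclusion of (4) is
$$
\epsilon_t\le\frac\epsilon2+\frac{D_{t-1}}{2H}. \tag{11}
$$

### B.1 Best subset

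Let $\nu=H$ for evaluation and $\nu=\min\{H,\sigma/\sqrt C\}$ for optimization. The vector $\Delta$ is $2s$-sparse, and optimality gives
$$\|\Delta\|_{\hat\Sigma}^2\le2\Delta^\top\zeta(v^\circ)+2\Delta^\top\zeta(V-v^\circ).$$
The first term is $\lesssim\nu\sqrt{s\ell/N}\,\|\Delta\|_\Sigma$. This follows from (7) when $\nu=H$, and from Lemma 4 and (1) otherwise. Bound the second term by (7), and apply (6), (1) and (10):
$$
\epsilon_t\lesssim\frac s{\sqrt{CN}}\Big(\nu\sqrt\ell+\big(D_{t-1}+s^{-1/2}\big)\sqrt\iota\Big).
$$

We have $\nu^2\ge H$ and $\iota=\ell+\log s+\log\log(4H)\lesssim sH\ell$, so $\sqrt{\iota/s}\lesssim\nu\sqrt\ell$. Take $\epsilon=c\,s\nu\sqrt{\ell/(CN)}$ with $c$ a large constant. For $c_0$ large, (3a) gives $\epsilon\le1$ and makes the coefficient of $D_{t-1}$ at most $1/(2H)$. This proves (11). ∎

### B.2 Lasso

Write $\lambda=\lambda_t$, and let $\epsilon=72c_1s\sigma_\circ\sqrt{\iota/N}/C$. For $c_0$ large relative to $c_1$, (3b) gives
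$$
\frac{72c_1s}{C}\sqrt{\frac\iota N}\le\frac1{2H}. \tag{12}
$$
Thus $\epsilon\le\sigma_\circ/(2H)\le1$, and $D_{t-1}+s^{-1/2}\le2(\sigma_\circ+H\bar\gamma^{t-1})$.

By (3b) and Hoeffding's inequality over episodes, all entries of $\hat\Sigma-\Sigma$ have magnitude at most $C/(18s)$, with probability at least $1-\delta/5$.

**Step 1: the noise.** With probability at least $1-\delta/5$, we have $\|\zeta(v^\circ)\|_\infty\lesssim\sigma_\circ\sqrt{\iota/N}$. For optimization this is Lemma 4. For evaluation it is (5) with $g_n=\phi_{n,j}$ and a union bound over $j$.

Together with Lemma 3, this shows that for $c_1$ large,
$$
\|\zeta(v^\circ)\|_\infty\le\frac\lambda8,\qquad |\beta^\top\zeta(V-v^\circ)|\le\frac{\lambda\sqrt s}8\|\beta\|_{\hat\Sigma}\quad\text{for all $s$-sparse }\beta .
$$

We extend the second bound by Maurey's argument. Assume $\Delta\ne0$. Let $\beta$ be the average of $s$ independent copies of $\|\Delta\|_1\operatorname{sign}(\Delta_J)\mathbf e_J$, where $\mathbb P(J=j)=|\Delta_j|/\|\Delta\|_1$. Then $\beta$ is $s$-sparse, $\mathbb E\beta=\Delta$, and $\mathbb E\|\beta\|_{\hat\Sigma}^2\le\|\Delta\|_{\hat\Sigma}^2+\|\Delta\|_1^2/s$. Averaging over $\beta$ and adding the first bound gives
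$$
\Delta^\top\zeta(V)\le\frac\lambda4\|\Delta\|_1+\frac{\lambda\sqrt s}8\|\Delta\|_{\hat\Sigma}\le\frac\lambda4\|\Delta\|_1+\frac14\|\Delta\|_{\hat\Sigma}^2+\frac{s\lambda^2}{64}.
$$

**Step 2: the estimation error.** Optimality gives $\frac12\|\Delta\|_{\hat\Sigma}^2\le\Delta^\top\zeta(V)+\lambda(\|\bar w_t\|_1-\|\tilde w_t\|_1)$. By Step 1 and (10),
$$
\|\Delta\|_{\hat\Sigma}^2+3\lambda\|\Delta_{\mathcal K^c}\|_1\le5\lambda\|\Delta_{\mathcal K}\|_1+s\lambda^2/16 .
$$
If $\|\Delta_{\mathcal K}\|_1\le s\lambda/16$, then $\|\Delta\|_1\le3s\lambda/16$.

Otherwise the right side is at most $6\lambda\|\Delta_{\mathcal K}\|_1$, so $\|\Delta\|_1\le3\|\Delta_{\mathcal K}\|_1$. Assumption 3 then applies:
$$
6\lambda\|\Delta_{\mathcal K}\|_1\ge\|\Delta\|_{\hat\Sigma}^2\ge\frac Cs\|\Delta_{\mathcal K}\|_1^2-\frac C{18s}\|\Delta\|_1^2\ge\frac C{2s}\|\Delta_{\mathcal K}\|_1^2 .
$$

In both cases $\|\Delta\|_1\le36s\lambda/C$. By (10) and (12), $\epsilon_t\le72s\lambda_t/C\le\epsilon+\frac12\bar\gamma^{t-1}$. This proves (4). ∎

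### B.3 Linear program

Let $\mu$ and $\tilde\mu$ be the values of $\|\frac1N\sum_nz_n(y_n-\phi_n^\top w)\|_\infty$ at $\bar w_t$ and at $\tilde w_t$. Lemma 5 gives $\|\Delta\|_\infty\le\mu+\tilde\mu+\|\Delta\|_1/(4s)$. By optimality, (10) and $\|\Delta_{\mathcal K}\|_1\le s\|\Delta\|_\infty$,
$$
\|\Delta\|_1\le2\|\Delta_{\mathcal K}\|_1+2s(\mu-\tilde\mu)\le4s\mu+\tfrac12\|\Delta\|_1 .
$$
Hence $\epsilon_t\le16s\mu$.

To bound $\mu=\|\frac1N\sum_nz_n\eta_n(V)\|_\infty$, apply Lemma 2 for each $j$ with $g_n=z_{n,j}$, $B^2=12/C$ and $u=\log(5d/\delta)$. This yields
$$
\epsilon_t\lesssim s\sqrt{\frac\iota{CN}}\,\big(H+\sqrt s\,D_{t-1}\big).
$$
Under (3c), inequality (11) holds with $\epsilon=c\,Hs\sqrt{\iota/(CN)}\le1$. ∎

## C Proofs of Theorems 2 and 4: lower bounds

### C.1 Constructing the instances

Let
$$k=s-2,\qquad p=d-2,\qquad m=\lfloor p/k\rfloor,\qquad h=\frac1{2H},\qquad \alpha=4C.$$
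Then $k\ge s/3$, $m\ge\max\{1,d/(2s)\}$ and $\alpha\le1/8$. Fix $k$ disjoint blocks of size $m$ in $[p]$.

The states are $\bar x$ and $\underline x$. There is one idle action, one *probe* for each $z\in\{\pm1\}^p$, and one *decision* for each $u$ in a finite set $\mathcal U\subset[-1,1]^p$ chosen below. The reward is $1$ for a decision at $\bar x$, and $0$ otherwise. The features lie in $\mathbb R\times\mathbb R\times\mathbb R^p$:

| Action | At $\bar x$ | At $\underline x$ |
|---|---|---|
| idle | $(1,0,0)$ | $(b,1-b,0)$ |
| probe $z$ | $(1-q,q,z)$ | $(b,1-b,0)$ |
| decision $u$ | $(1-h,h,u)$ | $(0,1,0)$ |

The parameters $q$ and $b$ depend on the task.

- For evaluation, $q=1/2$ and $b=\alpha q$.
- For optimization, let $\omega=\max\{1/H,1/L\}$ and $q=\min\{1/2,\omega/(4\alpha)\}$. Set $b=\alpha q$ if $L\ge H$, and $b=0$ otherwise. In both cases $b\le1/(4H)$.

For both tasks, $h\le q\le1/2$ and $b\le\alpha q\le1/16$.

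For a $k$-sparse $\theta\in\mathbb R^p$ with $\|\theta\|_1\le h$, define
$$
P_\theta(\bar x|x,a)=\phi(x,a)^\top(1,0,\theta),\qquad P_\theta(\underline x|x,a)=\phi(x,a)^\top(0,1,-\theta).
$$
These numbers are nonnegative and sum to $1$, so Assumption 1 holds.

Each episode starts at a uniformly random state. At each step, the behavior policy plays a uniformly random probe with probability $\alpha$, and idles otherwise.

### C.2 Covariance and likelihood

Since $\mathbb Ez=0$, the state process is a Markov chain whose law does not depend on $\theta$. It leaves $\bar x$ with probability $\alpha q$ and leaves $\underline x$ with probability $b$.

If $b=\alpha q$, the uniform distribution is stationary. If $b=0$, then $\alpha q\le1/(4L)$, so the probability of $\bar x$ stays in $[3/8,1/2]$ throughout the episode. In either case the average frequency $\varpi$ of $\bar x$ lies in $[1/4,1/2]$.

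Again because $\mathbb Ez=0$, the covariance is block diagonal: $\Sigma=\Sigma'\oplus\varpi\alpha I_p$. Jensen's inequality gives $\Sigma'\succeq\frac14M^\top M$, where $M$ has rows $(1-\alpha q,\alpha q)$ and $(b,1-b)$. As $\|M-I\|_F\le1/8$, we get $\Sigma'\succeq I/8$. Therefore
$$C\le\lambda_{\min}(\Sigma)\le C_{\min}(\Sigma,s)\le\varpi\alpha\le2C.$$

Let $\mathbb P_\theta$ be the law of the data, and let $\Lambda_\theta=d\mathbb P_\theta/d\mathbb P_0$. Only probes at $\bar x$ contribute to $\Lambda_\theta$. Such a probe contributes the factor $1+z^\top\theta/(1-q)$ if the chain stays, and $1-z^\top\theta/q$ if it leaves.

Under $\mathbb P_0$, given the past and the current state $x$, the product of the one-step factors for $\theta$ and $\theta'$ has mean
$$1+\mathbf 1\{x=\bar x\}\frac{\alpha\,\theta^\top\theta'}{q(1-q)}.$$

For a parameter $A>0$, define the amplitude $\tau=\min\{h/k,\sqrt{Aq/(2\alpha N)}\}$. Let $u,u'\in\{0,\pm1\}^p$ be $k$-sparse with $u^\top u'\ge0$. Iterated conditioning gives
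$$
\mathbb E_0[\Lambda_{\tau u}\Lambda_{\tau u'}]\le\exp(A\,u^\top u'). \tag{13}
$$
We also record that
$$
H^2k\tau\gtrsim\min\Big\{H,\ H^2s\sqrt{\frac{Aq}{CN}}\Big\}. \tag{14}
$$

Finally, for $\beta\in[0,1/4]$ and $|y|\le h$, define
$$
f_\beta(y)=\frac1{1-\gamma+\gamma(1-\beta)(h-y)}.
$$
The denominator is at most $2/H$, and $\gamma(1-\beta)\ge3/8$. Hence $f_\beta'(y)\ge H^2/11$.

### C.3 Proof of Theorem 2

Let $\mathcal U$ consist of the all-ones vector $\mathbf 1$, and let $\pi$ always play this decision. Under $\pi$ the state $\underline x$ is absorbing, so $v^\pi(\bar x)=f_0(\mathbf 1^\top\theta)$.

Let $U$ have a single entry $1$ in each block, at independent uniform positions, and zeros elsewhere. Take $A=\log(1+m/k)$. For an independent copy $U'$, the inner product $U^\top U'$ is binomial with parameters $k$ and $1/m$. By (13),
$$
\mathbb E_0\big[(\mathbb E_U\Lambda_{\tau U})^2\big]\le\Big(1+\frac{e^A-1}m\Big)^k\le e .
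$$
The total variation distance between $\mathbb P_0$ and $\mathbb E_U\mathbb P_{\tau U}$ is thus at most $\frac12\sqrt{e-1}<\frac23$. Any test between them errs with probability at least $1/6$ under one of the two.

The values under the two hypotheses differ by $f_0(k\tau)-f_0(0)\ge H^2k\tau/11$. So every estimator has error at least $H^2k\tau/22$, with probability at least $1/6$, on some instance. The theorem follows from (14), since $q=1/2$ and $A\ge\frac12\log(1+d/s^2)$. ∎

### C.4 Proof of Theorem 4

Let $\mathcal U$ be the set of vectors with exactly one entry $\pm1$ in each block and zeros elsewhere. Draw $U$ uniformly from $\mathcal U$, and set
$$\theta=\tau U,\qquad \lambda=\tfrac12\log(em),\qquad A=\lambda/20.$$

**Step 1: the gap in values.** Let $\beta=\gamma b/(1-\gamma+\gamma b)\le1/4$. Every policy leaves $\underline x$ with probability at most $b$ per step. Hence $v^\pi(\underline x)\le\beta v^\pi(\bar x)$, with equality if $\pi$ idles at $\underline x$.

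Let $\rho$ be the probability that $\hat\pi$ plays a decision at $\bar x$. Let $\hat u\in\operatorname{conv}(\mathcal U)$ be the conditional mean of that decision, chosen arbitrarily if $\rho=0$. At $\bar x$, the policy has mean reward $\rho$ and leaves with probability at least $\rho(h-\hat u^\top\theta)$. The Bellman equation gives
$$
v^{\hat\pi}(\bar x)\le\frac\rho{1-\gamma+\gamma(1-\beta)\rho(h-\hat u^\top\theta)}\le f_\beta(\hat u^\top\theta).
$$
Playing $U$ at $\bar x$ and idling at $\underline x$ has value $f_\beta(k\tau)$. Therefore
$$
v^*(\bar x)-v^{\hat\pi}(\bar x)\ge\frac{H^2\tau}{11}\big(k-\hat u^\top U\big). \tag{15}
$$

**Step 2: the overlap is small.** Let $\mathbb P$ be the joint law of $U$, the data and the learner's randomness. Let $\mathbb Q$ be the same law with the data drawn from $\mathbb P_0$. By Jensen's inequality and (13),
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\max_{u\in\mathcal U}\log\mathbb E_0\Lambda_{\tau u}^2\le Ak.$$

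Under $\mathbb Q$, the vector $\hat u$ is independent of $U$, and the blocks of $U$ are independent. On each block $B$ we have $\|\hat u_B\|_1\le1$. Convexity of $\cosh$ gives
$$
\mathbb E_{\mathbb Q}\big[e^{\lambda\hat u_B^\top U_B}\,\big|\,\hat u\big]=\frac1m\sum_{j\in B}\cosh(\lambda\hat u_j)\le1+\frac{\cosh\lambda-1}m .
$$
Since $m=e^{2\lambda-1}$,
$$
\frac{\cosh\lambda-1}m=\frac e2\,e^{-\lambda}(1-e^{-\lambda})^2\le\frac{e\lambda}8\le0.35\lambda .
$$

The variational inequality $\mathbb E_{\mathbb P}F\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^F$, with $F=\lambda\hat u^\top U$, now gives $\mathbb E_{\mathbb P}[\hat u^\top U]\le0.4k$. Markov's inequality for the nonnegative variable $k+\hat u^\top U$ yields
$$\mathbb P(\hat u^\top U\ge3k/4)\le\frac{1.4}{1.75}=\frac45.$$

**Step 3: conclusion.** By (15), on some instance the loss is at least $H^2k\tau/44$ with probability at least $1/5$. Finally,
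$$A\gtrsim\log(ed/s),\qquad q\gtrsim\min\{1,\omega/C\},\qquad H^2\omega\ge\sigma^2/2.$$
Substituting these into (14) proves the theorem. ∎
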